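\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{DualGap}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\tsum}{{\textstyle\sum}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Centered Nash Policy Optimization:\\ Horizon-Free Alignment with General Preferences\\ in Stochastic Environments}
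\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Nash policy optimization (INPO) aligns a language model with general preferences by minimizing a squared loss on pairs of its own responses. We study the multi-turn problem, in which the environment replies at random and preferences compare whole trajectories. We first show that exact minimization of the INPO loss can fail in this setting, however small the step size: in a two-step environment, every update loses to the reference policy. Centering the log-likelihood ratio at each step repairs the loss, whose minimizer becomes a mirror descent step at every history. Our main result is that this update converges at a rate that does not depend on the horizon. In any finite environment, with any preference oracle and KL regularization $\tau\le1$, the last iterate of the exact update has duality gap $\epsilon$ after $O(\tau^{-2}\log\frac{1}{\tau\epsilon})$ iterations. This is the single-turn rate, whereas the earlier bound for the same update is sublinear and cubic in the horizon. We also prove an $\widetilde O(\log|\Pi|/n)$ statistical error with $n$ on-policy comparisons per iteration, for finite policy classes $\Pi$ that are approximately closed under the update and whose per-step log-ratios and conditional KL divergences are at most $B$. Its prefactor is exponential in $B$, but it involves neither the horizon nor a coverage coefficient.
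\end{abstract}

\section{Introduction}

Human preferences need not be transitive, so they cannot always be represented by a reward. \citet{munos} therefore treat alignment as a symmetric two-player game and seek its KL-regularized Nash policy. Iterative Nash policy optimization (INPO) \citep{inpo} is a particularly simple way to learn this policy. It samples two responses from the current model, asks which one is better, and fits a squared loss. The minimizer of the population loss is one step of online mirror descent (OMD), and no reward, critic or win rate is ever estimated. \citet{inpo} leave two questions open: an extension to Markov decision processes, and a finite-sample analysis.

Both questions matter for agents that talk to users or call tools. Such an agent makes many decisions, the environment answers at random, and the only feedback is one bit about two complete trajectories. Two difficulties arise. First, the INPO update tilts the probability of an entire response, and an agent cannot tilt the replies of its environment. Second, the natural alternative is to run mirror descent separately at each history, and the usual analysis then pays a second-order error at each of the $H$ steps. For this update, \citet{shani} prove
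\begin{equation}\label{eq:shani}
\KL(\pi^*\Vert\pi_t)\le \frac{32H\,\mathbb Q^2}{\tau^2(t+1)},\qquad \mathbb Q\le\max\Big\{4\tau H\log\frac1{p_{\min}},\,1\Big\},
\end{equation}
where $\pi^*$ is the Nash policy, $\tau$ is the regularization parameter, and $p_{\min}$ is the smallest positive action probability of the reference policy. The bound grows like $H^3$, and $H$ is in the thousands when actions are tokens. We show that this dependence on the horizon can be removed entirely.

\paragraph{Contributions.} Our results are for finite environments, arbitrary trajectory preferences, and $\tau\in(0,1]$.
\begin{itemize}
\item \emph{Horizon-free convergence.} With a constant step size of order $\tau$, exact per-history mirror descent satisfies $\KL(\pi^*\Vert\pi_t)\le\tau^{-1}(1-c\tau^2)^{t-1}$ for an absolute constant $c>0$ (Theorem~\ref{thm:main}). No bound on density ratios is assumed. With restarts, $O(N\log N)$ exact updates give a mixture that no policy $\mu$ beats by a margin of more than $(1+2\KL(\mu\Vert\piref))/N$ (Theorem~\ref{thm:restart}).
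\item \emph{A direct loss for stochastic environments.} For every admissible step size, there is a two-step environment in which exact minimization of the INPO loss makes the policy worse than the reference (Theorem~\ref{thm:fail}). After the log-ratios are centered, the minimizer is exactly the per-history update (Proposition~\ref{prop:loss}). The resulting algorithm needs no critic, transition model or resets.
\item \emph{A horizon-free finite-sample bound.} Consider a finite policy class that is approximately closed under the update, with per-step log-ratios and conditional KL divergences at most $B$. Minimizing the empirical loss on $n$ on-policy pairs per iteration gives statistical error $\widetilde O(\log|\Pi|/n)$, with a prefactor exponential in $B$ and free of $H$ (Theorem~\ref{thm:sample}). The exact iterates satisfy the boundedness condition with $B=8/\tau$.
\end{itemize}
The main tool is an inequality that bounds the variance of the advantage at one history by a telescoping term plus the KL divergence at that history. Summing it along a trajectory introduces no factor of $H$.

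\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} An episode starts from a prompt $s_1$. At step $h\in\{1,\dots,H\}$ the agent sees the history $s_h$ and draws $a_h\sim\pi(\cdot|s_h)$. The environment draws an observation from a distribution that depends on $(s_h,a_h)$, and both are appended to form $s_{h+1}$. The final history $y=s_{H+1}$ is the \emph{trajectory}. Action and observation sets are finite, of any size. We keep only the histories and actions that have positive probability under the reference policy $\piref$, and all policies have the same support as $\piref$. We fix the prompt and return to random prompts in Section~\ref{sec:discussion}.

Write $\pi(y)=\prod_h\pi(a_h|s_h)$, so that $\pi(y)/\mu(y)$ is the likelihood ratio of the two trajectory laws. We use $\E_\mu[\,\cdot\mid s]$ for the expectation when $\mu$ is followed from history $s$. Inside it, $\sum f$ is the sum of $f(s_h,a_h)$, or of $f(s_h)$, over the remaining steps, including the step at $s$. The one-step and conditional KL divergences are
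\[
\kl_s(\mu\Vert\pi)=\E_{a\sim\mu(\cdot|s)}\log\frac{\mu(a|s)}{\pi(a|s)},\qquad
\KL_s(\mu\Vert\pi)=\E_\mu\Big[\tsum\log\frac\mu\pi\,\Big|\,s\Big].
\]
We omit $s$ when $s=s_1$. For a function $F$ on histories, let $\partial F(s,a)=\E[F(s')\mid s,a]-F(s)$, where $s'$ is the next history. For every policy $\mu$,
\begin{equation}\label{eq:tele}
\E_\mu[\tsum\partial F\mid s]=\E_\mu[F(y)\mid s]-F(s).
\end{equation}
The letter $C$ denotes absolute constants that may change from line to line.

\paragraph{General Preference Oracle.} Feedback is given only on complete trajectories.
\begin{definition}[General Preference Oracle]
A preference oracle is a function $\P(y\succ y')\in[0,1]$ with $\P(y\succ y')+\P(y'\succ y)=1$. A query on $(y,y')$ returns the ordered pair $(y_w,y_l)=(y,y')$ with probability $\P(y\succ y')$, and $(y',y)$ otherwise.
\end{definition}
\noindent We write $r_\pi(y)=\E_{y'\sim\pi}\P(y\succ y')$ and $\P(\mu\succ\pi)=\E_\mu r_\pi(y)$.

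\paragraph{Nash Policy and Duality Gap.} Throughout, $\tau\in(0,1]$. The game objective and the duality gap are
\begin{align*}
J(\mu,\pi)&=\P(\mu\succ\pi)-\tau\KL(\mu\Vert\piref)+\tau\KL(\pi\Vert\piref),\\
\Gap(\pi)&=\max_\mu J(\mu,\pi)-\min_\mu J(\pi,\mu)=2\max_\mu J(\mu,\pi)-1.
\end{align*}
The game has a unique Nash policy $\pi^*$ \citep{shani}. Define the self-play value, the advantage and its variance by
\[
V^\pi(s)=\E_\pi[r_\pi(y)\mid s]-\tau\KL_s(\pi\Vert\piref),\qquad
A^\pi=\partial V^\pi-\tau\log\frac{\pi}{\piref},\qquad
v^\pi(s)=\E_{a\sim\pi(\cdot|s)}A^\pi(s,a)^2 .
\]
The advantage is \emph{$\pi$-centered}: $\E_{a\sim\pi(\cdot|s)}A^\pi(s,a)=0$ at every $s$.

The policy $\pi^*$ is the regularized best response to itself. It is therefore given by the soft Bellman recursion $U(y)=r_{\pi^*}(y)$, $U(s)=\tau\log\E_{a\sim\piref(\cdot|s)}\exp(\E[U(s')\mid s,a]/\tau)$, through $\tau\log(\pi^*/\piref)=\partial U$. By \eqref{eq:tele}, $U=V^{\pi^*}$. Hence, at all histories and actions,
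\begin{equation}\label{eq:nash}
A^{\pi^*}=0,\qquad 0\le V^{\pi^*}\le1,\qquad \tau\Big|\log\frac{\pi^*}{\piref}\Big|\le1,\qquad \tau\KL_s(\pi^*\Vert\piref)\le1 .
\end{equation}

\section{Algorithm}\label{sec:alg}

We first analyze the exact update, then find a loss that it minimizes, and finally replace that loss by its empirical version. Proofs are in Appendix~\ref{app}.

\subsection{Mirror Descent at Every History}

Let $\eta\ge\tau$ be the OMD parameter, and put $\gamma=1/\eta$ and $\alpha=\tau/\eta$. The update of a policy $\pi$ is
\begin{equation}\label{eq:update}
\pi^+(a|s)=\pi(a|s)\exp\big(\gamma A^\pi(s,a)-z^\pi(s)\big),\qquad
z^\pi(s)=\log\E_{a\sim\pi(\cdot|s)}e^{\gamma A^\pi(s,a)}\ge0 .
\end{equation}
The \emph{exact iterates} are $\pi_1=\piref$ and $\pi_{t+1}=\pi_t^+$. This is the MTPO update of \citet{shani} with a constant step size. In the single-turn case it is the OMD update of \citet{inpo}.

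The normalizers $z^\pi$ are the second-order errors of mirror descent, and a trajectory has $H$ of them. The next lemma controls their sum.

\begin{lemma}[Total Variance of the Advantage]\label{lem:energy}
Let $\mu,\pi$ be policies, $F$ a function on histories, and $b\ge1$. Suppose that everywhere
\[
A^\pi=\partial F+\tau\log\frac\mu\pi,\qquad |F|\le b,\qquad \tau\Big|\log\frac\mu\pi\Big|\le b.
\]
Then, for every history $s$,
\[
\E_\mu[\tsum v^\pi\mid s]\le 8\,\E_\mu[F(y)^2\mid s]+234\,b^2\,\KL_s(\mu\Vert\pi).
\]
If also $\eta\ge3b$, then $|\gamma A^\pi|\le1$ and $z^\pi\le\gamma^2v^\pi$.
\end{lemma}

\noindent The law of total variance would control this sum along trajectories of $\pi$. Mirror descent needs it along trajectories of the comparator $\mu$, and the lemma shows that the change of measure costs only a multiple of the KL divergence.

We apply the lemma twice. The choice $(\mu,F)=(\piref,V^\pi)$ shows that the iterates stay bounded, and so replaces the bounded log density ratio assumption of \citet{inpo}.

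\begin{lemma}[Bounded Iterates]\label{lem:bounded}
If $\eta\ge4500/\tau$, then the exact iterates satisfy, for all $t$, $s$ and $a$,
\[
\tau\KL_s(\pi_t\Vert\piref)\le2,\qquad \tau\KL_s(\piref\Vert\pi_t)\le2,\qquad \tau\Big|\log\frac{\pi_t(a|s)}{\piref(a|s)}\Big|\le2 .
\]
\end{lemma}

\noindent The choice $(\mu,F)=(\pi^*,V^\pi-V^{\pi^*})$ shows that the total error is at most a multiple of the distance to the Nash policy.

\begin{lemma}[One-Step Contraction]\label{lem:contract}
Let $b\ge1$ and $\eta\ge500b^2/\tau$. Suppose that $|V^\pi-V^{\pi^*}|\le b$ and $\tau|\log(\pi^*/\pi)|\le b$ everywhere, and let $D=\KL(\pi^*\Vert\pi)$. Then
\[
\gamma^2\E_{\pi^*}\tsum v^\pi\le\frac\alpha2D,\qquad
\KL(\pi^*\Vert\pi^+)\le\Big(1-\frac\alpha2\Big)D-\alpha\KL(\pi\Vert\pi^*),\qquad
\Gap(\pi)\le3\eta D .
\]
\end{lemma}

\noindent The two lemmas give our main result.

\begin{theorem}[Horizon-Free Last-Iterate Convergence]\label{thm:main}
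For every finite environment, reference policy and preference oracle, every $\tau\in(0,1]$ and every $\eta\ge4500/\tau$, the exact iterates satisfy
\[
\KL(\pi^*\Vert\pi_t)\le\frac1\tau\Big(1-\frac{\tau}{2\eta}\Big)^{t-1},\qquad
\Gap(\pi_t)\le\frac{3\eta}\tau\Big(1-\frac{\tau}{2\eta}\Big)^{t-1}.
\]
In particular, with $\eta=4500/\tau$ and $\epsilon\le1/2$, the duality gap is at most $\epsilon$ after $O(\tau^{-2}\log\frac1{\tau\epsilon})$ iterations.
\end{theorem}

\noindent We have not optimized the constants. A contraction factor of $1-\Theta(\tau^2)$ is the best that this update can give with a constant step, even when $H=1$. In rock-paper-scissors with a uniform reference, its linearization at $\pi^*$ has eigenvalues $1-\gamma\tau\pm i\gamma/\sqrt{12}$, whose squared modulus is at least $1-12\tau^2$ for every $\gamma$.

Theorem~\ref{thm:main} is uniform over reference policies, so the update can serve as the inner loop of a proximal point method \citep{nemirovski,comal}. This gives a fast rate for the unregularized game.

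\begin{theorem}[Win Rate with Restarts]\label{thm:restart}
There is an absolute constant $C_0$ such that the following holds for every $N\ge2$. Let $\rho_0=\piref$. For $k=1,\dots,N$, obtain $\rho_k$ by $\lceil C_0\log N\rceil$ exact updates with $\tau=1$ and $\eta=4500$, using $\rho_{k-1}$ as both the initial and the reference policy. Let $\bar\rho$ choose one of $\rho_1,\dots,\rho_N$ uniformly and follow it. Then every policy $\mu$ satisfies
\[
\P(\mu\succ\bar\rho)\le\frac12+\frac{1+2\KL(\mu\Vert\piref)}{N}.
\]
\end{theorem}

\subsection{Population Loss}

The update \eqref{eq:update} involves $A^{\pi_t}$, which is usually estimated with a critic. We look instead for a loss on preference pairs. For a score $\phi$ on trajectories, define
\begin{equation}\label{eq:loss}
\mathcal L_t(\phi)=\E\Big[\Big(\phi(y_w)-\phi(y_l)-\frac1{2\eta}\Big)^2\Big],
\end{equation}
where $(y_w,y_l)$ is the answer of the oracle on two independent trajectories of $\pi_t$. INPO minimizes $\mathcal L_t(\phi_\pi)$ over $\pi$, with
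\[
\phi_\pi(y)=\log\frac{\pi(y)}{\pi_t(y)}+\frac\tau\eta\log\frac{\pi_t(y)}{\piref(y)} .
\]
This score does not involve transition probabilities, so it can be computed in any environment. However, minimizing its loss can be harmful.

\begin{theorem}[Failure of the Uncentered Loss]\label{thm:fail}
For every $\tau\in(0,1]$ and $\eta\ge\tau$, there are a finite environment with $H=2$, a reference policy and a Bradley--Terry oracle with the following property. Let $\pi_1=\piref$, and let $\pi_{t+1}$ be any minimizer of $\mathcal L_t(\phi_\pi)$ over all policies. Then $\P(\piref\succ\pi_t)>1/2$ for all $t\ge2$. For all $t\ge1+\eta/\tau$,
\[
\P(\piref\succ\pi_t)\ge\frac12+\frac1{500},\qquad \Gap(\pi_t)\ge\frac1{250}.
\]
\end{theorem}

\noindent Trajectories that follow an unlucky observation tend to lose, so the loss asks the policy to make all of them less likely. The policy cannot change the probability of the observation. It complies by moving probability to a useless action that is so rare under $\pi_t$ that the loss barely sees it. A smaller step only slows this drift. The number of actions in the example depends on $\eta$ and $\tau$, and the theorem concerns exact minimization, not a few gradient steps.

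To remove the incentive, we center each term of $\log(\pi(y)/\pi_t(y))$ under $\pi_t$. The \emph{centered score} and its loss are
\begin{equation}\label{eq:centered}
\widetilde\phi_\pi(y)=\phi_\pi(y)+\sum_{h=1}^H\kl_{s_h}(\pi_t\Vert\pi),\qquad L_t(\pi)=\mathcal L_t(\widetilde\phi_\pi).
\end{equation}
The added term uses only the two action distributions at the visited histories. It makes the score affine in the logits of $\pi$, so $L_t$ is a convex quadratic in the logits. When $H=1$ the term cancels between $y_w$ and $y_l$, and $L_t$ is the INPO loss.

\begin{proposition}\label{prop:loss}
For any policies $\pi_t$ and $\pi$, let $u_\pi(s,a)=\log\frac{\pi(a|s)}{\pi_t(a|s)}+\kl_s(\pi_t\Vert\pi)$. Then
\[
L_t(\pi)-L_t(\pi_t^+)=2\,\E_{\pi_t}\tsum\big(u_\pi-\gamma A^{\pi_t}\big)^2 .
\]
In particular, $\pi_t^+$ is the unique minimizer of $L_t$.
\end{proposition}

\subsection{Centered Nash Policy Optimization Algorithm}

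\begin{algorithm}[t]
\caption{Centered Nash Policy Optimization}\label{alg:main}
\textbf{Input:} iterations $T$, batch size $n$, parameters $\tau$ and $\eta$, policy class $\Pi$ containing $\piref$.
\begin{algorithmic}[1]
\State Set $\pi_1=\piref$.
\For{$t=1,\dots,T$}
\State Run $\pi_t$ in the environment to collect $n$ independent pairs of trajectories.
\State Query the oracle once on each pair, obtaining $(y_w^{(i)},y_l^{(i)})$ for $i=1,\dots,n$.
\State With $\widetilde\phi_\pi$ from \eqref{eq:centered}, choose
$\displaystyle\pi_{t+1}\in\argmin_{\pi\in\Pi}\sum_{i=1}^n\Big(\widetilde\phi_\pi(y_w^{(i)})-\widetilde\phi_\pi(y_l^{(i)})-\frac1{2\eta}\Big)^2$.
\EndFor
\State Return $\pi_{T+1}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} minimizes the empirical version of $L_t$. Single-turn analyses usually assume a uniform bound on $\log(\pi(y)/\piref(y))$. That assumption could hide a dependence on $H$, because under stochastic transitions the likelihood ratio of a regularized optimal policy need not be bounded \citep{liu}. We bound only single steps and conditional expectations.

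\begin{assumption}[Bounded Conditional Divergence]\label{ass}
The class $\Pi$ is finite and contains $\piref$. For some $B\ge1$, all $\pi,\pi'\in\Pi\cup\{\pi^*\}$ and all $(s,a)$ satisfy
\[
\Big|\log\frac{\pi(a|s)}{\pi'(a|s)}\Big|\le B,\qquad \KL_s(\pi\Vert\pi')\le B .
\]
\end{assumption}

\noindent The exact iterates meet this condition at every horizon.

\begin{proposition}\label{prop:ass}
There is an absolute constant $C_1$ such that, if $\eta\ge C_1/\tau$, every finite set of exact iterates that contains $\pi_1$ satisfies Assumption~\ref{ass} with $B=8/\tau$.
\end{proposition}

\noindent We measure how far $\Pi$ is from being closed under the update by
\[
\varepsilon_\Pi=\max_{\pi_t\in\Pi}\ \min_{\pi\in\Pi}\ \big[L_t(\pi)-L_t(\pi_t^+)\big].
\]

\begin{theorem}[Finite-Sample Guarantee]\label{thm:sample}
Under Assumption~\ref{ass}, let $\eta\ge500(1+\tau B)^2/\tau$. The output of Algorithm~\ref{alg:main} satisfies
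\[
\E\,\KL(\pi^*\Vert\pi_{T+1})\le\frac1\tau\Big(1-\frac{\tau}{4\eta}\Big)^{T}
+\Big(\frac\eta\tau\Big)^{CB}\Big(\varepsilon_\Pi+\frac{\log(2|\Pi|)\log^2(2n)}{n}\Big),
\]
where $C$ is an absolute constant. Moreover, $\Gap(\pi_{T+1})\le3\eta\,\KL(\pi^*\Vert\pi_{T+1})$.
\end{theorem}

\noindent The data come from $\pi_t$, while the error is measured under $\pi^*$. The proof stops a trajectory when their likelihood ratio becomes large. The probability of stopping is a small multiple of $\KL(\pi^*\Vert\pi_t)$, so the contraction absorbs the part of $\pi^*$ that the data miss. This is why no coverage coefficient appears.

\subsection{Discussion}\label{sec:discussion}

When $B=O(1/\tau)$ and $\eta=O(1/\tau)$, the prefactor in Theorem~\ref{thm:sample} is $\exp(O(\tau^{-1}\log(2/\tau)))$. An exponential factor is to be expected without exploration. For $H=1$ our algorithm is INPO, and \citet{nan} give an instance on which INPO needs $e^{\Omega(1/\tau)}$ samples.

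Our bounds count updates and comparisons. Generating a trajectory still takes $H$ steps. If the environment and $\piref$ are Markov and the oracle compares final states, as in \citet{shani}, then the exact iterates are Markov policies. If prompts are random and the two trajectories in a pair share their prompt, Theorems~\ref{thm:main} and~\ref{thm:restart} apply to each prompt. Theorem~\ref{thm:sample} then holds with losses and divergences averaged over prompts. Indeed, its key inequality \eqref{eq:robust} is linear in both, and its estimation step uses only moment bounds that hold for every prompt.

\section{Related Work}

\paragraph{Single-Turn Alignment with General Preferences.} The squared loss on preference pairs is due to \citet{azar}, the game formulation to \citet{munos}, and the iterative loss \eqref{eq:loss} to \citet{inpo}. In normal-form games, regularized mirror descent contracts by a factor $1-\Omega(\tau^2)$ \citep{sokota}. Extragradient and optimistic methods are faster \citep{cen,onpo}, and Theorem~\ref{thm:restart} matches their $1/T$ rate for the unregularized game up to a logarithm. \citet{chen} study the instability of iterative alignment under cyclic preferences. \citet{nan} give single-turn sample complexity bounds with explicit exploration, under a closure assumption similar to ours.

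\paragraph{Multi-Turn Alignment.} The closest work is that of \citet{shani}, who introduce the update \eqref{eq:update}, prove \eqref{eq:shani} with decreasing step sizes, and implement it with a critic. \citet{swamy} reduce the trajectory game to no-regret reinforcement learning, and \citet{wu} analyze an optimistic method for a Markov game formulation. \citet{sokota} prove linear convergence for a sequence-form update and study its per-state counterpart empirically. \citet{gao} regress on pairs of rollouts that share a prefix. It is known that the derivation of trajectory-level direct losses relies on deterministic transitions \citep{rafailov,xiong,zhang26}. Theorem~\ref{thm:fail} shows that iterating with small steps does not remove the resulting error. Its mechanism is a population-level form of the likelihood displacement studied by \citet{razin}.

\paragraph{Centered Regression and Horizon-Free Analysis.} Regressing a return on a sum of centered functions recovers the advantage. This is the idea of the episodic natural actor-critic \citep{peters} and of direct advantage estimation \citep{pan}. The KL term in \eqref{eq:centered} also appears in token-level DPO \citep{zeng}. Proposition~\ref{prop:loss} combines this idea with the loss identity of \citet{inpo}. The proof of Lemma~\ref{lem:bounded} is guided by the fact that natural policy gradient flow is a mirror flow for the conditional entropy \citep{muller}. Lemma~\ref{lem:energy} resembles the energy estimates for backward stochastic differential equations \citep{pardoux}. Stopping arguments that avoid factors of $H$ in a change of measure appear in the work of \citet{foster} and \citet{jia}.

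\section{Conclusion and Future Work}

Per-history mirror descent finds the regularized Nash policy of a finite stochastic environment at the single-turn rate, whatever the horizon. A centered squared loss implements the update from binary comparisons. For bounded and approximately closed policy classes, the number of comparisons is also independent of the horizon. Our results are theoretical, and we have not tested the centered loss on language models. We leave open whether exploration can remove the exponential prefactor in Theorem~\ref{thm:sample} without bringing back a dependence on $H$.

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2024)]{azar} M.~G. Azar et al. A general theoretical paradigm to understand learning from human preferences. \emph{AISTATS}, 2024.
\bibitem[Cen et~al.(2021)]{cen} S.~Cen, Y.~Wei, and Y.~Chi. Fast policy extragradient methods for competitive games with entropy regularization. arXiv:2105.15186, 2021.
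\bibitem[Chen et~al.(2026)]{chen} Y.~Chen, Y.~He, M.~I. Jordan, and F.~Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.
\bibitem[Foster et~al.(2024)]{foster} D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Gao et~al.(2025)]{gao} Z.~Gao et al. Regressing the relative future: Efficient policy optimization for multi-turn RLHF. \emph{ICLR}, 2025.
\bibitem[Jia et~al.(2025)]{jia} Z.~Jia, A.~Rakhlin, and T.~Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. \emph{ICML}, 2025.
\bibitem[Khas'minskii(1959)]{khas} R.~Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory of Probability and Its Applications}, 4, 1959.
\bibitem[Liu(2026)]{liu} A.~Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
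\bibitem[Liu et~al.(2024)]{comal} Y.~Liu, A.~Oikonomou, W.~Zheng, Y.~Cai, and A.~Cohan. COMAL: A convergent meta-algorithm for aligning LLMs with general preferences. arXiv preprint, 2024.
\bibitem[M\"uller and Mont\'ufar(2024)]{muller} J.~M\"uller and G.~Mont\'ufar. Geometry and convergence of natural policy gradient methods. \emph{Information Geometry}, 2024.
\bibitem[Munos et~al.(2024)]{munos} R.~Munos et al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem[Nan et~al.(2026)]{nan} T.~Nan, X.~Li, C.~Kroer, and T.~Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.
\bibitem[Nemirovski(2004)]{nemirovski} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 15, 2004.
\bibitem[Pan et~al.(2022)]{pan} H.-R. Pan, N.~G\"urtler, A.~Neitz, and B.~Sch\"olkopf. Direct advantage estimation. \emph{NeurIPS}, 2022.
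\bibitem[Pardoux and Peng(1990)]{pardoux} E.~Pardoux and S.~Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems \& Control Letters}, 14, 1990.
\bibitem[Peters and Schaal(2008)]{peters} J.~Peters and S.~Schaal. Natural actor-critic. \emph{Neurocomputing}, 71, 2008.
\bibitem[Rafailov et~al.(2024)]{rafailov} R.~Rafailov, J.~Hejna, R.~Park, and C.~Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. \emph{COLM}, 2024.
\bibitem[Razin et~al.(2025)]{razin} N.~Razin et al. Unintentional unalignment: Likelihood displacement in direct preference optimization. \emph{ICLR}, 2025.
\bibitem[Shani et~al.(2024)]{shani} L.~Shani et al. Multi-turn reinforcement learning from preference human feedback. \emph{NeurIPS}, 2024. arXiv:2405.14655.
\bibitem[Sokota et~al.(2023)]{sokota} S.~Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. \emph{ICLR}, 2023.
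\bibitem[Swamy et~al.(2024)]{swamy} G.~Swamy, C.~Dann, R.~Kidambi, Z.~S. Wu, and A.~Agarwal. A minimaximalist approach to reinforcement learning from human feedback. \emph{ICML}, 2024.
\bibitem[Wu et~al.(2026)]{wu} Y.~Wu et al. Multi-step alignment as Markov games: An optimistic online mirror descent approach with convergence guarantees. \emph{TMLR}, 2026.
\bibitem[Xiong et~al.(2025)]{xiong} W.~Xiong et al. Building math agents with multi-turn iterative preference learning. \emph{ICLR}, 2025.
\bibitem[Zeng et~al.(2024)]{zeng} Y.~Zeng et al. Token-level direct preference optimization. \emph{ICML}, 2024.
\bibitem[Zhang(2026)]{zhang26} Yifan Zhang. On KL-regularized policy optimization. arXiv:2610.08963, 2026.
\bibitem[Zhang et~al.(2024)]{inpo} Yuheng Zhang, D.~Yu, B.~Peng, L.~Song, Y.~Tian, M.~Huo, N.~Jiang, H.~Mi, and D.~Yu. Iterative Nash policy optimization: Aligning LLMs with general preferences via no-regret learning. arXiv:2407.00617, 2024.
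\bibitem[Zhang et~al.(2025)]{onpo} Yuheng Zhang et al. Improving LLM general preference alignment via optimistic online mirror descent. arXiv preprint, 2025.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:alg}}\label{app}

We first record two identities. By \eqref{eq:tele} and the definition of $A^\pi$, any policies $\mu,\pi$ satisfy
\[
\E_\mu[\tsum A^\pi\mid s]=\E_\mu[r_\pi(y)\mid s]-V^\pi(s)-\tau\KL_s(\mu\Vert\piref)+\tau\KL_s(\mu\Vert\pi).
\]
Taking $\pi=\pi^*$ and using $A^{\pi^*}=0$ gives
\begin{equation}\label{eq:opt}
\E_\mu[r_{\pi^*}(y)\mid s]-\tau\KL_s(\mu\Vert\piref)=V^{\pi^*}(s)-\tau\KL_s(\mu\Vert\pi^*).
\end{equation}
Combining the first display with \eqref{eq:update} gives
\begin{equation}\label{eq:step}
\KL_s(\mu\Vert\pi^+)=(1-\alpha)\KL_s(\mu\Vert\pi)+\gamma\Big\{V^\pi(s)-\E_\mu[r_\pi(y)\mid s]+\tau\KL_s(\mu\Vert\piref)\Big\}+\E_\mu[\tsum z^\pi\mid s].
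\end{equation}
We also use an elementary bound. If $g=\log(\mu/\pi)$ satisfies $|g|\le B$ at $s$, then
\begin{equation}\label{eq:second}
\E_{a\sim\mu(\cdot|s)}\,g^2\le(2+B)\,\kl_s(\mu\Vert\pi).
\end{equation}
This holds because $\kl_s(\mu\Vert\pi)=\E_{a\sim\mu(\cdot|s)}[e^{-g}-1+g]$ and $e^{-x}-1+x\ge x^2/(2+|x|)$ for all real $x$.

\subsection{Proof for Lemma~\ref{lem:energy}}
\begin{proof}
Fix a nonterminal history $s$. Until the final summation, $\E_\mu$ and $\E_\pi$ average over one step from $s$. Write $A=A^\pi$, $g=\log(\mu/\pi)$, $k=\kl_s(\mu\Vert\pi)$, $v=\E_\pi A^2$ and $w=\E_\mu A^2$. The hypotheses give $|A|\le3b$.

Recall that $\sum_a(\sqrt\mu-\sqrt\pi)^2\le k$. By the triangle inequality in $\ell_2$,
\begin{equation}\label{eq:vw}
\sqrt v\le\sqrt w+3b\sqrt k .
\end{equation}
Since $\E_\pi A=0$, the Cauchy--Schwarz inequality gives
\[
|\E_\mu A|=\Big|\sum_a(\sqrt\mu-\sqrt\pi)(\sqrt\mu+\sqrt\pi)A\Big|\le\sqrt k\,(\sqrt w+\sqrt v)\le2\sqrt{kw}+3bk .
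\]
As $\partial F=A-\tau g$ and $\E_\mu g=k$, it follows that $|\E_\mu\partial F|\le2\sqrt{kw}+4bk$. By \eqref{eq:second}, $\tau^2\E_\mu g^2\le(2\tau^2+b\tau)k\le3bk$. Hence $w\le2\E_\mu(\partial F)^2+6bk$.

Now apply Jensen's inequality to the reply of the environment:
\begin{align*}
\E_\mu F(s')^2-F(s)^2
&\ge\E_\mu(\partial F)^2+2F(s)\,\E_\mu\partial F\\
&\ge\frac w2-3bk-4b\sqrt{kw}-8b^2k\ \ge\ \frac w4-27b^2k .
\end{align*}
The last step uses $4b\sqrt{kw}\le w/4+16b^2k$. By \eqref{eq:vw}, $v\le2w+18b^2k$, and therefore
\[
v^\pi(s)\le8\big(\E_\mu F(s')^2-F(s)^2\big)+234\,b^2\,\kl_s(\mu\Vert\pi).
\]
Sum this inequality along $\mu$. The first term telescopes and the second sums to $234b^2\KL_s(\mu\Vert\pi)$, which proves the first claim. If $\eta\ge3b$, then $|\gamma A|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $z^\pi\le\log(1+\gamma^2v^\pi)\le\gamma^2v^\pi$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:bounded}}\label{app:bounded}
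\begin{proof}
We show that $\pi_t$ is the regularized optimal policy for an averaged win rate minus a small running cost. Define functions on histories by $W_1=0$, $c_1=0$ and
\[
W_{t+1}=(1-\alpha)W_t+\alpha V^{\pi_t},\qquad c_{t+1}=(1-\alpha)c_t+\tau z^{\pi_t}.
\]
Then $c_t\ge0$ and $W_t\le1$ everywhere, and $W_t(y)\ge0$ on trajectories. By \eqref{eq:update},
\[
\tau\log\frac{\pi_{t+1}}{\piref}=(1-\alpha)\,\tau\log\frac{\pi_t}{\piref}+\alpha\,\partial V^{\pi_t}-\tau z^{\pi_t},
\]
so induction gives $\tau\log(\pi_t/\piref)=\partial W_t-c_t$. Summing along any policy $\mu$ yields
\begin{equation}\label{eq:rep}
\tau\KL_s(\mu\Vert\piref)-\tau\KL_s(\mu\Vert\pi_t)=\E_\mu[W_t(y)\mid s]-W_t(s)-\E_\mu[\tsum c_t\mid s].
\end{equation}

We prove by induction that $\E_{\piref}[\sum c_t\mid s]\le1$ for all $s$, and derive the lemma along the way. The claim is trivial for $t=1$. Suppose that it holds for $t$.
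\begin{itemize}
\item With $\mu=\piref$, \eqref{eq:rep} gives $W_t(s)\ge\tau\KL_s(\piref\Vert\pi_t)-1$. Hence $W_t\ge-1$ and $\tau\KL_s(\piref\Vert\pi_t)\le2$.
\item With $\mu=\pi_t$, \eqref{eq:rep} and $c_t\ge0$ give $\tau\KL_s(\pi_t\Vert\piref)\le1-W_t(s)\le2$. Hence $-2\le V^{\pi_t}\le1$.
\item At a fixed $s$, the values of $\tau\log(\pi_t/\piref)=\partial W_t-c_t$ lie in an interval of length $2$. This interval contains $0$ because both policies sum to one. Hence $\tau|\log(\pi_t/\piref)|\le2$.
\end{itemize}
These are the three bounds of the lemma at time $t$. Lemma~\ref{lem:energy} now applies with $\mu=\piref$, $F=V^{\pi_t}$ and $b=2$. Since $F(y)\in[0,1]$,
\[
\tau\,\E_{\piref}[\tsum z^{\pi_t}\mid s]\le\tau\gamma^2\Big(8+936\cdot\frac2\tau\Big)\le1880\gamma^2\le\alpha .
\]
Therefore $\E_{\piref}[\sum c_{t+1}\mid s]\le(1-\alpha)+\alpha=1$, which completes the induction.
\end{proof}

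\subsection{Proofs for Lemma~\ref{lem:contract} and Theorem~\ref{thm:main}}
\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $F=V^\pi-V^{\pi^*}$. Since $A^{\pi^*}=0$, we have $A^\pi=A^\pi-A^{\pi^*}=\partial F+\tau\log(\pi^*/\pi)$. On trajectories, $F=r_\pi-r_{\pi^*}$, so $F(y)^2\le D/2$ by Pinsker's inequality. Lemma~\ref{lem:energy} gives
\[
\E_{\pi^*}\tsum z^\pi\le\gamma^2\E_{\pi^*}\tsum v^\pi\le238\,b^2\gamma^2D\le\frac\alpha2D .
\]
In \eqref{eq:step}, take $\mu=\pi^*$ and $s=s_1$. Using $\P(\pi\succ\pi)=1/2$ and then \eqref{eq:opt}, the term in braces equals
\[
\big[\P(\pi\succ\pi^*)-\tau\KL(\pi\Vert\piref)\big]-\big[\tfrac12-\tau\KL(\pi^*\Vert\piref)\big]=-\tau\KL(\pi\Vert\pi^*).
\]
This proves the first two claims. Since $\KL(\pi^*\Vert\pi^+)\ge0$, the second implies $\tau\KL(\pi\Vert\pi^*)\le\eta D$.

Let $p_\mu$ be the trajectory law of $\mu$, and let $\langle p,q\rangle=\sum_{y,y'}p(y)q(y')(\P(y\succ y')-\frac12)$. Applying \eqref{eq:opt} to $\mu$ and to $\pi$ gives
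\[
J(\mu,\pi)-\tfrac12=\langle p_\mu-p_{\pi^*},\,p_\pi-p_{\pi^*}\rangle-\tau\KL(\mu\Vert\pi^*)+\tau\KL(\pi\Vert\pi^*).
\]
By Pinsker's inequality, the first term is at most $\sqrt{\KL(\mu\Vert\pi^*)\,D}\le\tau\KL(\mu\Vert\pi^*)+D/(4\tau)$. Hence $\Gap(\pi)\le D/(2\tau)+2\eta D\le3\eta D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:bounded} and \eqref{eq:nash}, every exact iterate satisfies the hypotheses of Lemma~\ref{lem:contract} with $b=3$. Iterate that lemma, starting from $\KL(\pi^*\Vert\piref)\le1/\tau$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:restart}}
We use the lemma of \citet{khas} together with a change of measure.

\begin{lemma}\label{lem:khas}
Let $c\ge0$ be a function on histories and $m>0$, with $\E_\pi[\sum c\mid s]\le m$ for all $s$. Then $\E_\pi[\exp(\sum c/(2m))\mid s]\le2$, and every policy $\mu$ satisfies $\E_\mu[\sum c\mid s]\le2m(1+\KL_s(\mu\Vert\pi))$.
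\end{lemma}
\begin{proof}
We have $(\sum c)^j\le j!\sum_{h_1\le\dots\le h_j}c(s_{h_1})\cdots c(s_{h_j})$. Summing over the last index conditionally on the preceding ones, $j$ times in turn, gives $\E_\pi[(\sum c)^j\mid s]\le j!\,m^j$. The exponential series gives the first claim. The second follows from the inequality $\E_\mu X\le\KL(\mu\Vert\pi)+\log\E_\pi e^X$, applied conditionally on $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
Consider phase $k$. Let $\pi^*$, $\pi_t$, $W_t$ and $c_t$ refer to this phase, whose reference is $\rho_{k-1}$ and whose parameters are $\tau=1$ and $\alpha=\gamma=1/4500$. Call a sequence \emph{geometric} if it is at most $Cq^t$ for absolute constants $C$ and $q<1$. The convolution of two geometric sequences is geometric.

By Theorem~\ref{thm:main} and Pinsker's inequality, $e_t=\max_y|r_{\pi_t}(y)-r_{\pi^*}(y)|$ is geometric. Let $d_t=\max_s\KL_s(\pi^*\Vert\pi_t)$, so that $d_1\le1$. Lemma~\ref{lem:energy} with $F=V^{\pi_t}-V^{\pi^*}$ and $b=3$ gives
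\[
\max_s\E_{\pi^*}[\tsum z^{\pi_t}\mid s]\le8\gamma^2e_t^2+\frac\alpha2d_t .
\]
Take $\mu=\pi^*$ in \eqref{eq:step}. Replacing $r_{\pi_t}$ by $r_{\pi^*}$ changes the term in braces by at most $2e_t$, and makes it nonpositive by \eqref{eq:opt}. Hence $d_{t+1}\le(1-\alpha/2)d_t+2\gamma e_t+8\gamma^2e_t^2$, and $d_t$ is geometric. By the recursions for $c_t$ and $W_t$, so are
\[
\max_s\E_{\pi^*}[\tsum c_t\mid s]\qquad\text{and}\qquad\max_y|W_t(y)-r_{\pi_t}(y)| .
\]
Choose $C_0$ so that both are at most $\delta=1/(8N^2)$ at the end of the phase, when $\pi_t=\rho_k$.

Fix $\mu$, and put $x_k=\KL(\mu\Vert\rho_k)$ and $m_k=\P(\mu\succ\rho_k)-1/2$. Every policy has $V^\pi(s_1)\le1/2$. Hence $W_t(s_1)\le1/2$, and \eqref{eq:opt} gives $\KL(\mu\Vert\pi^*)\le x_{k-1}+1/2$. By Lemma~\ref{lem:khas}, $\E_\mu\sum c_t\le2\delta x_{k-1}+3\delta$. Substituting in \eqref{eq:rep},
\[
x_k\le(1+2\delta)x_{k-1}-m_k+4\delta .
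\]
Since $-m_k+4\delta\le1$ and $(1+2\delta)^N\le2$, we have $x_k\le2(x_0+N)$ for all $k\le N$. Summing the recursion,
\[
\sum_{k=1}^Nm_k\le x_0+4\delta N(x_0+N)+4\delta N\le2x_0+1 .
\]
Dividing by $N$ finishes the proof.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:fail} and Proposition~\ref{prop:loss}}

Both proofs use the loss identity of \citet{inpo}, which we rederive for an arbitrary score. Let $y,y'\sim\pi_t$ be independent. Since $\E_{\pi_t}r_{\pi_t}=1/2$,
\[
\E[\phi(y_w)-\phi(y_l)]=\E\big[(2\P(y\succ y')-1)(\phi(y)-\phi(y'))\big]=4\,\mathrm{Cov}_{\pi_t}(\phi,r_{\pi_t}).
\]
Also $\E(\phi(y_w)-\phi(y_l))^2=2\Var_{\pi_t}(\phi)$. Therefore
\begin{equation}\label{eq:var}
\mathcal L_t(\phi)=2\Var_{\pi_t}(\phi-\gamma r_{\pi_t})+\text{a term that does not depend on }\phi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{The environment.} The first action is forced, and the first observation is a fair coin. After heads, the second action is also forced, and we call the trajectory $\star$. After tails, the agent chooses $a\in\{0,1,\dots,M\}$, and we call the trajectory $a$. A policy is thus a distribution on $\{0,\dots,M\}$. Let $\piref(0)=1/2$ and $\piref(a)=1/(2M)$ for $a\ge1$.

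The oracle is $\P(y\succ y')=\omega(y)/(\omega(y)+\omega(y'))$, with $\omega(\star)=9$, $\omega(0)=3$ and $\omega(a)=1$ for $a\ge1$. Checking the three kinds of opponent shows that, for every $\pi$ and $a\ge1$,
\begin{equation}\label{eq:margins}
r_\pi(\star)-r_\pi(0)\in[0.15,\,0.25],\qquad r_\pi(0)-r_\pi(a)\in[0.15,\,0.25].
\end{equation}

\emph{The loss can always be fitted almost exactly.} Put
\[
q_t(a)=\pi_t(a)^{1-\alpha}\piref(a)^\alpha\exp\big(\gamma(r_{\pi_t}(a)-r_{\pi_t}(\star))\big).
\]
By \eqref{eq:var}, $\pi_{t+1}$ minimizes $\Var_{\pi_t}(\psi_\pi)$, where $\psi_\pi(\star)=0$ and $\psi_\pi(a)=\log(\pi(a)/q_t(a))$. This variance tends to infinity at the boundary of the simplex, so minimizers exist.

By H\"older's inequality and \eqref{eq:margins}, $\sum_aq_t(a)\le1$. Some $j\ge1$ has $p:=\pi_t(j)\le1/M$. Let $\pi$ equal $q_t$ away from $j$ and put the remaining mass on $j$. Then $\psi_\pi$ vanishes away from $j$, and $1\ge\pi(j)\ge q_t(j)\ge pe^{-\gamma}/(2M)\ge p^2e^{-\gamma}/2$. Hence, whatever $\pi_t$ is,
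\[
\Var_{\pi_t}(\psi_{\pi_{t+1}})\le\delta_M:=\sup_{0<p\le1/M}p\,\big(2\log(1/p)+1+\gamma\big)^2 .
\]
As $\delta_M\to0$, we can fix $M$ with $8e^{0.3/\tau}\delta_M\le(0.05\gamma)^2$.

\emph{The good action is suppressed.} Let $x_t=\log(\pi_t(0)/\piref(0))$, so that $x_1=0$. Suppose that $x_t\ge-0.3/\tau$. The trajectories $\star$ and $0$ have probabilities $1/2$ and $e^{x_t}/4$, so
\[
\Var_{\pi_t}(\psi_{\pi_{t+1}})\ge\frac{e^{x_t}}8\,\psi_{\pi_{t+1}}(0)^2 .
\]
It follows that $|\psi_{\pi_{t+1}}(0)|\le0.05\gamma$. By the definition of $q_t$ and \eqref{eq:margins},
\[
(1-\alpha)x_t-0.3\gamma\le x_{t+1}\le(1-\alpha)x_t-0.1\gamma .
\]
By induction, $-0.3/\tau\le x_t\le-(0.1/\tau)(1-(1-\alpha)^{t-1})$ for all $t$. Thus $x_t<0$ for $t\ge2$, and $x_t\le-1/16$ for $t\ge1+1/\alpha$. Finally, \eqref{eq:margins} gives
\[
\P(\piref\succ\pi_t)-\frac12=\E_{\piref}r_{\pi_t}-\E_{\pi_t}r_{\pi_t}\ge\frac{0.15}{4}\,(1-e^{x_t}).
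\]
This is positive for $t\ge2$, and at least $1/500$ when $x_t\le-1/16$. The bound on the duality gap follows from $J(\piref,\pi_t)\ge\P(\piref\succ\pi_t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
By the definition of the advantage, every trajectory satisfies
\begin{equation}\label{eq:doob}
r_{\pi_t}(y)-\tau\log\frac{\pi_t(y)}{\piref(y)}=V^{\pi_t}(s_1)+\sum_hA^{\pi_t}(s_h,a_h)+\sum_h\Delta_h,
\end{equation}
where $\Delta_h=V^{\pi_t}(s_{h+1})-\E[V^{\pi_t}(s_{h+1})\mid s_h,a_h]$. Up to an additive constant, therefore,
\[
\widetilde\phi_\pi-\gamma r_{\pi_t}=\sum_h(u_\pi-\gamma A^{\pi_t})(s_h,a_h)-\gamma\sum_h\Delta_h .
\]
Both $u_\pi$ and $A^{\pi_t}$ are $\pi_t$-centered. The $2H$ summands are thus martingale differences for the filtration that reveals actions and observations in turn, and they are orthogonal. By \eqref{eq:var}, $L_t(\pi)$ equals $2\E_{\pi_t}\sum(u_\pi-\gamma A^{\pi_t})^2$ plus a term free of $\pi$. Since $\pi(\cdot|s)\propto\pi_t(\cdot|s)e^{u_\pi(s,\cdot)}$, we have $u_\pi=\gamma A^{\pi_t}$ everywhere if and only if $\pi=\pi_t^+$.
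\end{proof}

\subsection{Proof for Proposition~\ref{prop:ass}}

We say that a random variable $X$ \emph{has scale $m$} if $\E e^{|X|/(Cm)}\le3$ for an absolute constant $C$. By convexity, scales add under sums.

\begin{lemma}\label{lem:tails}
The following hold under $\pi$, conditionally on any history.
\begin{enumerate}
\item[(a)] If $u$ is $\pi$-centered, $|u|\le m$, and $\E_\pi[\sum u^2\mid s]\le m^2$ for all $s$, then $\sum u$ has scale $m$.
\item[(b)] If $B\ge1$, $|\log(\pi/\pi')|\le B$, and $\KL_s(\pi\Vert\pi')\le B$ for all $s$, then $\sum\log(\pi/\pi')$ and $\sum_h\kl_{s_h}(\pi\Vert\pi')$ have scale $B$.
\item[(c)] If the hypothesis of (b) holds for $\pi'=\piref$, then $\E_\pi[\sum v^\pi\mid s]\le C(1+\tau B)^2$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $c(s)=\E_{a\sim\pi(\cdot|s)}u^2$ and $\lambda=\pm1/(2m)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, successive conditioning gives $\E\exp(\lambda\sum u-\lambda^2\sum c)\le1$. By Cauchy--Schwarz and Lemma~\ref{lem:khas}, $\E\exp(\frac\lambda2\sum u)\le(\E\exp(\lambda^2\sum c))^{1/2}\le\sqrt2$. Add the bounds for the two signs.

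(b) The sum of the one-step divergences has scale $B$ by Lemma~\ref{lem:khas}. The function $\log(\pi/\pi')-\kl_s(\pi\Vert\pi')$ satisfies the hypothesis of (a) with $m=2B$, by \eqref{eq:second}.

(c) Start the decomposition \eqref{eq:doob} at $s$, with $\pi$ in place of $\pi_t$. By orthogonality, $\E_\pi[\sum v^\pi\mid s]$ is at most the conditional variance of $r_\pi(y)-\tau\sum\log(\pi/\piref)$. Now apply (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ass}]
Take $C_1\ge4500$. By Lemma~\ref{lem:bounded} and \eqref{eq:nash}, all per-step log-ratios are at most $4/\tau$. By \eqref{eq:opt}, $\KL_s(\pi_t\Vert\pi^*)\le3/\tau$.

Now let $\mu$ be $\pi^*$ or an exact iterate, so that $\tau\KL_s(\mu\Vert\piref)\le2$. The term in braces in \eqref{eq:step} is then at most $3$. Lemma~\ref{lem:tails}(c) with $B=2/\tau$ and Lemma~\ref{lem:khas} give $\E_\mu[\sum z^{\pi_t}\mid s]\le C\gamma^2(1+\KL_s(\mu\Vert\pi_t))$. If $C_1\ge2C$, it follows that
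\[
\KL_s(\mu\Vert\pi_{t+1})\le(1-\alpha/2)\KL_s(\mu\Vert\pi_t)+4\gamma .
\]
Since $\KL_s(\mu\Vert\pi_1)\le2/\tau$, induction gives $\KL_s(\mu\Vert\pi_t)\le8/\tau$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:sample}}
\begin{proof}
Every $\pi\in\Pi$ has $-\tau B\le V^\pi\le1$, so Lemma~\ref{lem:contract} applies to it with $b=1+\tau B$. This proves the claim about the duality gap. It also gives $|\gamma A^{\pi_t}|\le1$, through Lemma~\ref{lem:energy}. Condition on $\pi_t$, and write
\[
\xi(\pi)=L_t(\pi)-L_t(\pi_t^+),\qquad D_t=\KL(\pi^*\Vert\pi_t).
\]

\paragraph{Step 1: the excess loss.} For one labeled pair, let $R_\pi=\widetilde\phi_\pi(y_w)-\widetilde\phi_\pi(y_l)-\gamma/2$, and let $R_+$ be this residual for $\pi_t^+$. For $\pi\in\Pi$, the variable $R_\pi$ has scale $B$ by Lemma~\ref{lem:tails}(b). The score of $\pi_t^+$ is $\gamma\sum A^{\pi_t}+\alpha\sum\log(\pi_t/\piref)$, so $R_+$ has scale $B$ by parts (a), (b) and (c). Put $Z_\pi=R_\pi^2-R_+^2$ and $X_\pi=R_\pi-R_+$. By Proposition~\ref{prop:loss} and orthogonality, $\E Z_\pi=\E X_\pi^2=\xi(\pi)$.

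Let $K=CB\log(2n)$ with a large enough $C$, and define $Z'_\pi=\min\{Z_\pi,K^2\}\,\mathbf 1\{|R_+|\le K\}$. Then
\begin{equation}\label{eq:trunc}
-R_+^2\,\mathbf 1\{|R_+|>K\}\le Z_\pi-Z'_\pi\le R_\pi^2\,\mathbf 1\{\max(|R_+|,|R_\pi|)>K\}.
\end{equation}
By Cauchy--Schwarz and the choice of $K$, both bounds have expectation at most $CB^2/n$ in absolute value. Moreover $|Z'_\pi|\le K^2$, and considering $|X_\pi|\le K$ and $|X_\pi|>K$ separately shows that $|Z'_\pi|\le3K|X_\pi|$. For $\lambda=1/(18K^2)$ we obtain
\[
\E e^{-\lambda Z'_\pi}\le1-\lambda\E Z'_\pi+9\lambda^2K^2\xi(\pi)\le\exp\Big(-\lambda\Big(\frac{\xi(\pi)}2-\frac{CB^2}n\Big)\Big).
\]
Let $\widehat\E$ be the average over the $n$ pairs. Multiplying over the pairs, summing over $\Pi$, and applying Jensen's inequality gives
\[
\E\max_{\pi\in\Pi}\Big(\frac{\xi(\pi)}2-\widehat\E Z'_\pi\Big)\le\frac{CB^2}n+\frac{\log|\Pi|}{\lambda n}.
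\]
Let $\pi^\circ$ minimize $\xi$ over $\Pi$. The algorithm ensures $\widehat\E Z_{\pi_{t+1}}\le\widehat\E Z_{\pi^\circ}$, and the right side has expectation at most $\varepsilon_\Pi$. The lower bound in \eqref{eq:trunc} does not depend on $\pi$, so it applies to $\pi_{t+1}$. Therefore
\begin{equation}\label{eq:erm}
\E[\xi(\pi_{t+1})\mid\pi_t]\le2\varepsilon_\Pi+\frac{CB^2\log(2|\Pi|)\log^2(2n)}n .
\end{equation}

\paragraph{Step 2: the error at one history.} Now also fix $\pi_{t+1}$. Let $f=u_{\pi_{t+1}}-\gamma A^{\pi_t}$ and $\sigma(s)^2=\E_{a\sim\pi_t(\cdot|s)}f^2$. The function $f$ is $\pi_t$-centered, $|f|\le3B$, and $\E_{\pi_t}\sum\sigma^2=\xi(\pi_{t+1})/2$. Fix $s$ and write $k=\kl_s(\pi^*\Vert\pi_t)$. Since $\pi_{t+1}\propto\pi_t^+e^f$,
\[
\ell(s):=\E_{a\sim\pi^*}\log\frac{\pi_t^+}{\pi_{t+1}}=-\E_{a\sim\pi^*}f+\log\E_{a\sim\pi_t^+}e^f .
\]
As $\pi^*/\pi_t\le e^B$, we have $\E_{a\sim\pi_t}(\pi^*/\pi_t-1)^2\le4e^B\sum_a(\sqrt{\pi^*}-\sqrt{\pi_t})^2\le4e^Bk$. Centering and Cauchy--Schwarz give $|\E_{a\sim\pi^*}f|\le2e^{B/2}\sqrt k\,\sigma$. In the same way,
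\[
|\E_{a\sim\pi_t^+}f|=e^{-z^{\pi_t}}\big|\E_{a\sim\pi_t}[(e^{\gamma A^{\pi_t}}-1)f]\big|\le2\gamma\sqrt{v^{\pi_t}}\,\sigma .
\]
Finally, $\pi_t^+\le e\,\pi_t$ and $e^f\le1+f+e^{3B}f^2$ give $\log\E_{a\sim\pi_t^+}e^f\le\E_{a\sim\pi_t^+}f+e^{3B+1}\sigma^2$. By the AM--GM inequality,
\begin{equation}\label{eq:local}
\ell(s)\le\frac\alpha{16}\big(\kl_s(\pi^*\Vert\pi_t)+\gamma^2v^{\pi_t}(s)\big)+\frac{16e^{5B}}\alpha\,\sigma(s)^2 .
\end{equation}

\paragraph{Step 3: stopping the likelihood ratio.} Let $\Lambda_h=\sum_{i<h}\log\frac{\pi^*(a_i|s_i)}{\pi_t(a_i|s_i)}$, a function of $s_h$. Set $\nu_0=1$, and let $\nu_i$ be the first $h>\nu_{i-1}$ with $\Lambda_h-\Lambda_{\nu_{i-1}}\ge3B$, or $\infty$ if there is none.

Condition on $\nu_{i-1}<\infty$ and $s_{\nu_{i-1}}=s$. Let $Y$ be the increase of $\Lambda$ from time $\nu_{i-1}$ to time $\min\{\nu_i,H+1\}$. Under $\pi^*$ we have $\E e^{-Y}=1$ and $\E Y\le\KL_s(\pi^*\Vert\pi_t)$. The variable $e^{-Y}-1+Y$ is nonnegative, and it is at least $2B$ when $\nu_i<\infty$. So the conditional probability that $\nu_i<\infty$ is at most $\KL_s(\pi^*\Vert\pi_t)/(2B)$. This bound equals $D_t/(2B)$ for $i=1$ and is at most $1/2$ for every $i$. With $j=\lceil\log_2(8/\alpha)\rceil$ and $\nu=\nu_j$, we conclude that
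\[
B\cdot\Pr\nolimits_{\pi^*}(\nu<\infty)\le2^{-j}D_t\le\frac\alpha8D_t .
\]
One step changes $\Lambda$ by at most $B$, so $\Lambda_h\le4Bj$ for all $h<\nu$. Hence
\[
\E_{\pi^*}\sum_{h<\nu}\sigma(s_h)^2=\E_{\pi_t}\sum_{h<\nu}e^{\Lambda_h}\sigma(s_h)^2\le e^{4Bj}\,\xi(\pi_{t+1}),
\]
where the sums run over $h\le H$.

\paragraph{Step 4: combining the bounds.} We have $D_{t+1}=\KL(\pi^*\Vert\pi_t^+)+\E_{\pi^*}\sum\ell$. Split the sum at $\nu$. Given $\nu<\infty$ and $s_\nu=s$, the terms with $h\ge\nu$ have total expectation $\KL_s(\pi^*\Vert\pi_{t+1})-\KL_s(\pi^*\Vert\pi_t^+)\le B$. They therefore contribute at most $\alpha D_t/8$. For the terms with $h<\nu$, use \eqref{eq:local} and the bound $\gamma^2\E_{\pi^*}\sum v^{\pi_t}\le D_t$ from Lemma~\ref{lem:contract}. They contribute at most
\[
\frac\alpha8D_t+\frac{16e^{5B+4Bj}}\alpha\,\xi(\pi_{t+1}).
\]
Lemma~\ref{lem:contract} also gives $\KL(\pi^*\Vert\pi_t^+)\le(1-\alpha/2)D_t$. Since $\alpha\le1/500$ and $B\ge1$, we arrive at
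\begin{equation}\label{eq:robust}
D_{t+1}\le\Big(1-\frac\alpha4\Big)D_t+\alpha^{-CB}\,\xi(\pi_{t+1}).
\end{equation}
Take expectations, insert \eqref{eq:erm}, and unroll the recursion from $D_1\le1/\tau$. The factors $4/\alpha$ and $CB^2$ are absorbed into $\alpha^{-CB}=(\eta/\tau)^{CB}$ by enlarging $C$.
\end{proof}

\end{document}
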